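# Immobility Orders in Optimality Criteria for Polynomial Semi-Infinite Problems on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear problems of Semi-Infinite Programming in $n$ variables whose constraint function is a polynomial of degree at most $d$ in an index ranging over a polytope in $\mathbb{R}^s$. For linear semidefinite problems, Kostyukova and Tchemisova obtained an optimality criterion without constraint qualifications that involves only first derivatives at immobile indices, and they proposed to extend it to multidimensional index sets. We study the order of the derivatives that such an extension needs, when derivatives and immobility orders are taken along analytic arcs. Order $2^{n+1}\binom{s+n+1}{s}(d-1)^s$ always suffices. For all $d\ge10$ and $s\ge1$ we construct a problem on the cube, with one variable and one immobile index, that needs an order greater than $\frac18(d-9)^s-1$. Hence, for fixed $d\ge 10$ and $n=o(s)$, the base of the exponential growth lies between $d-9$ and $d-1$, while the classical chain of squares gives at most $d/2$. In the same range, the reciprocal of the worst Hölder exponent of the optimal value lies between $(d-9-o(1))^{sn}$ and $(d-1+o(1))^{sn}$.

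**Key words.** Semi-Infinite Programming (SIP), Semidefinite Programming (SDP), immobile index, immobility order, Constraint Qualification (CQ), optimality conditions, Hölder exponent.

**AMS subject classification.** 90C34, 90C46, 90C31, 14P10

## 1 Introduction

This paper deals with optimality conditions for problems of Semi-Infinite Programming (SIP) that need not satisfy any constraint qualification (CQ). The problems have the form

$$\min\ c^Tx\quad\text{s.t. } x\in X:=\{x\in\mathbb{R}^n:\ f(x,t)\le0\ \ \forall t\in T\},\qquad f(x,t):=a_0(t)+\sum_{j=1}^n x_ja_j(t).\tag{1}$$

Throughout, $T\subset\mathbb{R}^s$ is a nonempty polytope, $a_0,\dots,a_n$ are real polynomials of degree at most $d$, where $d\ge2$, and $X\neq\emptyset$.

**Definition 1** ([10]) *An index $t\in T$ is immobile in problem (1) if $f(\cdot,t)$ vanishes on the whole set $X$.*

For one-dimensional index sets, optimality conditions based on immobile indices and their *immobility orders* were obtained in [9]. There, multipliers are assigned to derivatives of $f$ with respect to the index, and the immobility order determines how many derivatives are involved.

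In [10], Kostyukova and Tchemisova applied this approach to linear Semidefinite Programming (SDP), regarded as a SIP problem with a multidimensional index and $f(x,t)=t^T\mathcal A(x)t$. Their criterion needs only first derivatives at immobile indices, whatever the dimension $s$. The same is true for linear copositive problems [11]. The paper [10] ends by proposing an extension to other SIP problems with multidimensional index sets.

Our aim is to find the order of the derivatives that such an extension requires for problem (1). We allow derivatives along arbitrary analytic arcs in $T$ and prove the following.

- An optimality criterion without CQ always holds with orders at most $2^{n+1}\binom{s+n+1}{s}(d-1)^s$ (Theorem 1).
- For $d\ge10$, some problems on the cube with one variable and one immobile index need an order greater than $\frac18(d-9)^s-1$ (Theorem 2). This is the main result.
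- The same two bases bound the worst sensitivity of the optimal value to violations of the constraints (Theorems 3 and 4; the lower bound needs $d\ge10$ and $s>n$). These statements do not depend on the form chosen for the criterion.

Exponential orders of vanishing are familiar from effective Łojasiewicz inequalities [6, 8]. The standard way to obtain them from one nonnegative polynomial of degree $d$ is to add the squares of a chain of binomials of degree $d/2$. This gives the base $d/2$, while counting critical points gives upper bounds with the base $d-1$. We know of no earlier construction that closes this gap for problem (1). Ours closes it up to an additive constant in the base, by using only $O(1+s/d)$ squares.

The paper is organized as follows. In section 2, we define immobility orders along arcs and prove the criterion. In section 3, we describe and justify the construction and give an example. Section 4 treats the sensitivity of the optimal value. Section 5 compares the results with known bounds, and section 6 contains conclusions.

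## 2 Polynomial semi-infinite problem: immobility orders and optimality conditions

### 2.1 Immobility orders along arcs. Certificates of optimality

By an *arc* we mean a map $\gamma$ into $\mathbb{R}^s$, real analytic near $0\in\mathbb{R}$, such that $\gamma(\tau)\in T$ for all small $\tau\ge0$. Constant arcs are allowed. Write

$$f(x,\gamma(\tau))=\sum_{k\ge0}f_{\gamma,k}(x)\,\tau^k.$$

Every coefficient $f_{\gamma,k}$ is an affine function of $x$.

**Definition 2** *The immobility order $q(\gamma)\in\{-1,0,1,\dots\}\cup\{\infty\}$ of an arc $\gamma$ is the supremum of the integers $q\ge-1$ such that $f_{\gamma,k}$ vanishes on $X$ for all $0\le k\le q$.*

Thus $q(\gamma)\ge0$ exactly when the index $\gamma(0)$ is immobile. For $s=1$ and $\gamma(\tau)=t\pm\tau$, this is the notion used in [9].

**Definition 3** *A certificate for $x^0\in X$ is a finite family of arcs $\gamma_i$, integers $k_i$ with $0\le k_i\le q(\gamma_i)+1$, and real numbers $\lambda_i$, such that*

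$$c+\sum_i\lambda_i\nabla f_{\gamma_i,k_i}=0,\qquad \lambda_if_{\gamma_i,k_i}(x^0)=0,\qquad \lambda_i\ge0\ \text{ whenever }k_i=q(\gamma_i)+1.\tag{2}$$

*Its order is $\max_ik_i$ (zero for the empty family).*

**Proposition 1** *A feasible solution that has a certificate is optimal in problem (1).*

**Proof.** Let $x\in X$. If $k\le q(\gamma)$, then $f_{\gamma,k}(x)=0$. If $k=q(\gamma)+1$, then $f_{\gamma,k}(x)=\lim_{\tau\downarrow0}\tau^{-k}f(x,\gamma(\tau))\le0$. Hence (2) gives $c^T(x-x^0)=-\sum_i\lambda_if_{\gamma_i,k_i}(x)\ge0$. ■

**Remark 1** *The SDP constraint $\mathcal A(x)\preceq0$ has the form (1) with $T=[-1,1]^s$ and $f(x,t)=t^T\mathcal A(x)t$. In the absence of additional linear constraints, Theorem 3 of [10] provides a certificate of order at most one for every optimal solution. After scaling, its terms come from constant arcs and from straight lines through the basic vectors of the subspace of immobile indices.*

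### 2.2 Optimality conditions

Put

$$B=B(n,s,d):=\min\Big\{(2d-1)^s,\ \ \sum_{i=0}^{s}\binom{n+1}{i}\binom si d^i(d-1)^{s-i}\Big\}.$$

By Vandermonde's identity and the inequality $d\le2(d-1)$,

$$B\le\binom{s+n+1}{s}\min\{d^s,\ 2^{n+1}(d-1)^s\}.\tag{3}$$

**Theorem 1** *A feasible solution $x^0$ is optimal in problem (1) if and only if it has a certificate with at most $n$ terms and of order at most $B$.*

The proof needs two lemmas. The first is a quantitative form of curve selection; see [2, 7] for earlier results of this kind. It uses the following standard facts.

1. A bounded semialgebraic function on $(0,\varepsilon_0)$ is given near zero by a convergent power series in $\varepsilon^{1/k}$ for some integer $k\ge1$ (see [3]).
2. A system of $r$ polynomial equations of degree at most $D$ in $\mathbb{C}^r$ has at most $D^r$ isolated solutions. A system of $r+N$ equations in $\mathbb{C}^r\times\mathbb{C}^N$, of bidegrees at most $(D_i,D_i')$, has no more isolated solutions than the coefficient of $\alpha^r\beta^N$ in $\prod_i(D_i\alpha+D_i'\beta)$ (Bézout's theorem and its bihomogeneous form, see [14]).

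**Lemma 1** *Let $g:\mathbb{R}^s\to\mathbb{R}^N$, $N\le n+1$, have polynomial components of degree at most $d$. Let $p$ belong to the closure of $\{g(t)/\|g(t)\|:\ t\in T,\ g(t)\ne0\}$. Then there are an arc $\gamma$, an integer $0\le k\le B$, and a number $\kappa>0$ such that*

$$g(\gamma(\tau))=\kappa\tau^kp+O(\tau^{k+1}).\tag{4}$$

**Proof.** Choose $t_i\in T$ with $g(t_i)/\|g(t_i)\|\to p$ and $t_i\to\bar t$. If $g(\bar t)\ne0$, take the constant arc $\bar t$ and $k=0$.

Suppose that $g(\bar t)=0$, and put $\psi(\varepsilon):=\min_{t\in T}\|g(t)-\varepsilon p\|$. The semialgebraic function $\psi(\varepsilon)/\varepsilon$ is bounded by $1$ and tends to zero along the sequence $\varepsilon_i=\|g(t_i)\|\to0$. By fact 1, $\psi(\varepsilon)=o(\varepsilon)$.

For $\ell\in\mathbb{R}^s$, consider the polynomial

$$F_\varepsilon(t):=\|g(t)-\varepsilon p\|^2+\varepsilon^3\ell^Tt.$$

Fix $\varepsilon>0$. By Sard's theorem, for almost every $\ell$ the restriction of $F_\varepsilon$ to the affine hull of each positive-dimensional face of $T$ has only nondegenerate real critical points. By Fubini's theorem, we can fix $\ell$ for which this holds for almost every $\varepsilon>0$.

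Let $t(\varepsilon)$ be the lexicographically smallest minimizer of $F_\varepsilon$ on $T$. This function is semialgebraic, and

$$\|g(t(\varepsilon))-\varepsilon p\|^2\le\psi(\varepsilon)^2+O(\varepsilon^3)=o(\varepsilon^2).\tag{5}$$

For small $\varepsilon$, the point $t(\varepsilon)$ stays in the relative interior of one face. By (5) it is not constant, so this face has dimension $r\ge1$. Parametrize its affine hull as $t^0+Hz$, $z\in\mathbb{R}^r$. By fact 1,

$$t(\varepsilon)=t^0+Hz(\varepsilon^{1/k})$$

with a real analytic function $z(\tau)$. Take $k$ as small as possible. By (5), the arc $\gamma(\tau):=t^0+Hz(\tau)$ satisfies (4) with $\kappa=1$.

It remains to bound $k$. Put $G(z):=g(t^0+Hz)$. For $\varepsilon=\tau^k$, the point $z(\tau)$ solves

$$2\,DG(z)^T(G(z)-\varepsilon p)+\varepsilon^3H^T\ell=0.\tag{6}$$

This holds for small $\tau>0$, and hence for all small complex $\tau$. The Jacobian determinant of (6) at $z(\tau)$ is holomorphic in $\tau$. By the choice of $\ell$ it is not identically zero, so it has no zeros in a punctured disc.

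Since $k$ is minimal, the series $z(\zeta\tau)$ with $\zeta^k=1$ are pairwise different. For small $\tau\ne0$ they therefore give $k$ distinct isolated solutions of the same system (6). By fact 2, $k\le(2d-1)^r$.

Now introduce new unknowns $w=G(z)-\varepsilon p$. System (6) becomes a system of $N$ equations of bidegree at most $(d,1)$ and $r$ equations of bidegree at most $(d-1,1)$. Fact 2 gives

$$k\le\sum_i\binom Ni\binom ri d^i(d-1)^{r-i}.$$

Both bounds are nondecreasing in $r$ and $N$. Hence $k\le B$. ■

Let $V\supset X$ be an affine subspace of $\mathbb{R}^n$. Identify the space of affine functions on $V$ with $\mathbb{R}^{\dim V+1}$, and put $g_V(t):=f(\cdot,t)|_V$. Denote by $D(V)$ the closure of the set of all $g_V(t)/\|g_V(t)\|$ with $t\in T$, $g_V(t)\ne0$. It is a compact, possibly empty, set of nonzero affine functions on $V$, and

$$X=\{x\in V:\ p(x)\le0\ \ \forall p\in D(V)\}.$$

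By Lemma 1, for each $p\in D(V)$ there are an arc $\gamma$, an integer $k\le B$, and $\kappa>0$ such that

$$f_{\gamma,j}|_V=0\quad(0\le j<k),\qquad f_{\gamma,k}|_V=\kappa p.\tag{7}$$

The second lemma follows the scheme of facial reduction [4] and of the DIIS algorithm of [10].

**Lemma 2** *Let $x^0$ be optimal in (1). There are affine subspaces $\mathbb{R}^n=V_0\supset\dots\supset V_m\supset X$, with $\dim V_j=n-j$, having the following properties.*

*(a) For each $j<m$ there are finitely many $p_{j1},p_{j2},\ldots\in D(V_j)$ and $\beta_{ji}>0$ such that $\sum_i\beta_{ji}p_{ji}=0$ on $V_j$ and $V_{j+1}=\{x\in V_j:\ p_{j1}(x)=0\}$.*

*(b) There are at most $n-m$ functions $p_i\in D(V_m)$ with $p_i(x^0)=0$, and numbers $\beta_i\ge0$, such that $c^T(x-x^0)+\sum_i\beta_ip_i(x)=0$ on $V_m$.*

**Proof.** We use a standard consequence of the formula for the subdifferential of a maximum. Suppose that the maximum of a nonempty compact family of affine functions has minimal value zero, attained at $x^0$. Then some convex combination of members vanishing at $x^0$ is identically zero.

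Suppose that $V_j$ has been found and that no $x\in V_j$ satisfies $p(x)<0$ for all $p\in D(V_j)$. Applying the above statement to $D(V_j)$, we get the relation in (a). All $p_{ji}$ are nonpositive on $X$, so they vanish on $X$. Since $p_{j1}\ne0$, its zero set $V_{j+1}$ is a hyperplane in $V_j$ containing $X$.

After $m\le n$ steps, there is $\bar x\in V_m$ with $p(\bar x)<0$ for all $p\in D(V_m)$. Since $x^0$ is optimal, the above statement applies to the family consisting of $D(V_m)$ and $c^T(x-x^0)$. Evaluation at $\bar x$ shows that the coefficient of $c^T(x-x^0)$ is positive. This gives the identity in (b). The affine functions on $V_m$ vanishing at $x^0$ form a space of dimension $n-m$, so Carathéodory's theorem bounds the number of terms. ■

**Proof of Theorem 1.** Sufficiency is Proposition 1. Let $x^0$ be optimal, and apply Lemma 2.

For each $j<m$, take the pair $(\gamma,k)$ given by (7) for $p_{j1}$. Since $p_{j1}$ vanishes on $X$, we have $k\le q(\gamma)$. The common zero set of these $m$ affine functions $f_{\gamma,k}$ is $V_m$.

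For each $p_i$ in (b), take $(\gamma_i,k_i,\kappa_i)$ from (7). Then $k_i\le q(\gamma_i)+1$ and $f_{\gamma_i,k_i}(x^0)=0$. The affine function

$$c^T(x-x^0)+\sum_i\frac{\beta_i}{\kappa_i}f_{\gamma_i,k_i}(x)$$

vanishes on $V_m$, so it is a linear combination of the previous $m$ functions. Taking gradients, we obtain (2) with at most $m+(n-m)$ terms, all of order at most $B$. ■

## 3 Problems that need certificates of high order

The aim of this section is to prove the following result.

**Theorem 2** *Let $s\ge1$ and $d\ge10$. There is a problem (1) with $n=1$, $T=[0,1]^s$, exactly one immobile index and exactly one optimal solution, for which the least order of a certificate equals $L-1$, where*

$$L>\tfrac18(d-9)^s.$$

*For every $d\ge4$, there is also such a problem with $L=2\lfloor d/2\rfloor^s$.*

### 3.1 Description of the construction

Fix an integer $h\ge2$ and put $b:=2h-1$. Choose $J\ge0$ and nonnegative integers $\nu_1,\dots,\nu_J$ such that

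$$\nu_j\ \text{is even},\qquad 2\nu_j\le h-1,\qquad \nu_j=0\ \text{ for odd }j.\tag{8}$$

The index $t$ has the coordinates

$$y,\qquad u_j\ \ (1\le j\le J),\qquad v_{j,i}\ \ (1\le j\le J,\ 1\le i\le\nu_j).$$

Thus $s=1+\sum_j(1+\nu_j)$. We also write $u_0:=1$ and, if $\nu_j>0$, $v_{j,0}:=u_{j-2}$. Define the monomials

$$\mu_j:=u_{j-1}\,y^{h-1-2\nu_j}\prod_{i=1}^{\nu_j}v_{j,i}^2,\qquad R:=u_J\,y^{2h-1},$$

and the polynomial

$$P:=y^{2h}+\sum_{j=1}^J(u_j^h-\mu_j)^2+\sum_{j:\ \nu_j>0}\Big(v_{j,1}^{2h}+\sum_{i=1}^{\nu_j}\big(v_{j,i-1}v_{j,i}^{\,b}+v_{j,i}^{2h+1}\big)\Big).\tag{9}$$

We have $\deg R\le2h$ and $\deg P\le2h+1$. If all $\nu_j$ are zero, then $\deg P=2h$. Finally, put

$$\eta_0:=1,\qquad\eta_j:=\frac{\eta_{j-1}}{h\,b^{\nu_j}},\qquad L:=\frac{2h}{\eta_J}=2h^{J+1}b^{\,s-1-J}.\tag{10}$$

The problem to be studied is

$$\min_{x\in\mathbb{R}}\ (-x)\quad\text{s.t. }\ xR(t)-P(t)\le0\quad\forall t\in[0,1]^s.\tag{11}$$

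In (10), each square contributes the factor $h$, and each monomial $v_{j,i-1}v_{j,i}^b$ contributes the factor $2h-1$. The proof will show that the exponents along a chain of these monomials form an alternating geometric progression. The preceding square cancels the limit of its sum exactly, and only the remainder, proportional to $b^{-\nu_j}$, is passed on.

### 3.2 Justification of the construction

**Lemma 3** *On $\mathbb{R}^s_+$, the polynomial $P$ is nonnegative and vanishes only at the origin. Moreover,*

$$0\le R\le3\max\{P,\ P^{1-1/L}\}\quad\text{on }\mathbb{R}^s_+.\tag{12}$$

**Proof.** All summands in (9) are nonnegative on $\mathbb{R}^s_+$. If $P(t)=0$, then $y=0$, $v_{j,i}=0$ for $i\ge1$, and $u_j^h=\mu_j$. Since $\mu_1=y^{h-1}$ and $u_{j-1}$ divides $\mu_j$, we get $u_1=\dots=u_J=0$. At the origin, $P=R=0$.

Suppose now that $P(t)>0$. Put

$$\sigma:=P(t)^{1/(2h)},\qquad U_j:=\max\{1,u_j/\sigma\}\quad(0\le j\le J).$$

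Every summand in (9) is at most $\sigma^{2h}$. In particular, $y\le\sigma$ and $u_j^h\le\mu_j+\sigma^h$. Hence

$$U_j^h\le1+U_{j-1}\prod_{i=1}^{\nu_j}(v_{j,i}/\sigma)^2.\tag{13}$$

Let us show that

$$U_j^h\le3\,U_{j-1}^{\,b^{-\nu_j}},\qquad j=1,\dots,J.\tag{14}$$

If $\nu_j=0$, then (13) gives the stronger inequality $U_j^h\le2U_{j-1}$.

Let $\nu:=\nu_j>0$. Put $\omega_0:=U_{j-2}$ and $\omega_i:=v_{j,i}/\sigma$ for $1\le i\le\nu$. Then

$$\omega_{i-1}\omega_i^b\le1,\qquad i=1,\dots,\nu.\tag{15}$$

For $i\ge2$, this follows from the summand $v_{j,i-1}v_{j,i}^b$. For $i=1$, it follows from the two summands $u_{j-2}v_{j,1}^b$ and $v_{j,1}^{2h}$.

Consider the numbers

$$\theta_i:=\frac1h\Big(1-(-1/b)^{\nu+1-i}\Big),\qquad i=1,\dots,\nu+1.$$

They satisfy $\theta_{\nu+1}=0$, and $\theta_i>0$, $b\theta_i+\theta_{i+1}=2$ for $i\le\nu$. Since $\nu$ is even, $h\theta_1=1-b^{-\nu}$. Raise the $i$-th inequality (15) to the power $\theta_i$ and multiply the results. This gives

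$$\prod_{i=1}^\nu\omega_i^2\le U_{j-2}^{-\theta_1}.$$

By (8), $\nu_{j-1}=0$, so $U_{j-1}^h\le2U_{j-2}$. As $\theta_1\le1$, we obtain

$$\prod_{i=1}^\nu\omega_i^2\le2\,U_{j-1}^{-h\theta_1}=2\,U_{j-1}^{-1+b^{-\nu}}.$$

Substitution into (13) proves (14).

From (14) and $3^{2/h}\le3$, it follows by induction that

$$U_j\le3\,U_0^{\eta_j},\qquad j=0,\dots,J.\tag{16}$$

Since $U_0=\max\{1,1/\sigma\}$, we conclude that

$$R\le U_J\sigma^{2h}\le3\max\{\sigma^{2h},\ \sigma^{2h-\eta_J}\}.$$

This is (12). ■

The next lemma shows that the exponent in (12) is attained.

**Lemma 4** *There is an arc $\gamma^*$ in $[0,1]^s$, whose coordinates are positive integer powers of $\tau$, such that*

$$R(\gamma^*(\tau))=\tau^{L-1},\qquad P(\gamma^*(\tau))=O(\tau^L).$$

**Proof.** Put $\sigma:=\tau^{1/\eta_J}$, so that $\sigma^{2h}=\tau^L$. Define $\gamma^*$ by

$$y=\sigma,\qquad u_j=\sigma^{1-\eta_j},\qquad v_{j,i}=\sigma^{1-\eta_{j-2}(-1/b)^i}.$$

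These formulas agree with the conventions for $u_0$ and $v_{j,0}$. The exponents of all coordinates of $t$ are positive. They are integers as exponents of $\tau$, because by (10) the numbers $\eta_j/\eta_J$ and $\eta_{j-2}b^{-i}/\eta_J$, $i\le\nu_j$, are integers.

Let us check that the squares in (9) vanish on $\gamma^*$. If $\nu_j=0$, then $\mu_j=\sigma^{h-\eta_{j-1}}=u_j^h$. If $\nu:=\nu_j>0$, then

$$\eta_{j-2}=h\eta_{j-1},\qquad\sum_{i=1}^\nu(-1/b)^i=-\frac{1-b^{-\nu}}{2h}.$$

Hence the exponent of $\sigma$ in $\mu_j$ is

$$h-\eta_{j-1}+\eta_{j-1}(1-b^{-\nu})=h-h\eta_j,$$

and again $\mu_j=u_j^h$.

For $0\le\sigma\le1$, each remaining summand is at most $\sigma^{2h}$. Indeed, $v_{j,i-1}v_{j,i}^b=\sigma^{2h}$ and $v_{j,1}\le\sigma$. Furthermore, $v_{j,i}\le\sigma^{1-1/b^2}$ for $i\ge1$, and $(2h+1)(1-1/b^2)\ge2h$ because $b^2\ge2h+1$. Finally, $R=\sigma^{2h-\eta_J}=\tau^{L-1}$. ■

**Proposition 2** *In problem (11), the feasible set is $(-\infty,0]$, the only immobile index is $t=0$, and the least order of a certificate for the optimal solution $x^0=0$ is $L-1$.*

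**Proof.** By Lemma 3, every $x\le0$ is feasible. By Lemma 4, every $x>0$ violates the constraint on $\gamma^*$. An index is immobile exactly when $P(t)=R(t)=0$, that is, when $t=0$.

For an arc $\gamma$, let $P_k$ and $R_k$ be the Taylor coefficients of $P\circ\gamma$ and $R\circ\gamma$. Then $f_{\gamma,k}(x)=xR_k-P_k$. This function vanishes on $X$ exactly when $P_k=R_k=0$.

Since $c=-1$, every certificate contains a term $(\gamma,k,\lambda)$ with $\lambda R_k\ne0$. The condition $k\le q(\gamma)+1$ gives $P_j=R_j=0$ for $j<k$. The condition $\lambda f_{\gamma,k}(0)=0$ gives $P_k=0$. Thus $R\circ\gamma$ vanishes to order exactly $k$, while $P\circ\gamma=O(\tau^{k+1})$. Now (12) implies

$$k\ge(k+1)(1-1/L),$$

that is, $k\ge L-1$.

Conversely, $q(\gamma^*)=L-2$ and $f_{\gamma^*,L-1}(x)=x$. So the single term $(\gamma^*,L-1,1)$ is a certificate. ■

**Proof of Theorem 2.** By Proposition 2, it remains to choose the parameters. For the second statement, take $h=\lfloor d/2\rfloor$, $J=s-1$, and all $\nu_j=0$.

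For the first statement, take

$$h:=\lfloor(d-1)/2\rfloor,\qquad\bar\nu:=2\lfloor(h-1)/4\rfloor.$$

Then $2h+1\le d$, $b\ge d-3$, and $\bar\nu+2\ge h/2$. Write $s-1=w(\bar\nu+2)+\rho$ with integers $w\ge0$ and $0\le\rho<\bar\nu+2$. Form the sequence $(\nu_j)$ by concatenating

- $w$ copies of the pair $(0,\bar\nu)$;
- the pair $(0,\,2\lfloor\rho/2\rfloor-2)$, if $\rho\ge2$;
- a single $0$, if $\rho$ is odd.

This sequence satisfies (8) and gives exactly $s$ coordinates. Its length is $J\le2w+3\le4s/h+3$. Since $2h>b$, formula (10) yields

$$L>2^{-J}b^s\ge\tfrac18\big(b\,2^{-4/h}\big)^s.$$

Finally,

$$b\,2^{-4/h}\ge b-\frac{4b\ln2}{h}>b-8\ln2>d-9.\qquad■$$

Denote by $\Omega(n,s,d)$ the smallest integer such that every optimal solution of every problem (1) with these parameters has a certificate of at most that order.

**Corollary 1** *Fix $d\ge10$, and let $s\to\infty$ with $1\le n=o(s)$. Then*

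$$d-9\le\liminf\Omega(n,s,d)^{1/s}\le\limsup\Omega(n,s,d)^{1/s}\le d-1.$$

*Moreover, there is an absolute constant $c_0>0$ such that for all $s\ge1$ and $d\ge\max\{s,10\}$,*

$$c_0\,d^s\le\Omega(1,s,d)\le\binom{s+2}{2}d^s.$$

**Proof.** Adding variables with zero coefficients to (11) does not change the least order of a certificate. Hence $\Omega\ge L-1\ge L/2>\frac1{16}(d-9)^s$. The upper bounds follow from Theorem 1 and (3), since $2^{n+1}\binom{s+n+1}{s}=e^{o(s)}$ for $n=o(s)$. If $d\ge\max\{s,10\}$, then $(1-9/d)^s\ge(1-9/d)^d$, which is bounded away from zero. ■

### 3.3 Example

Take $h=5$ and $(\nu_1,\nu_2)=(0,2)$. Then $s=5$, $d=11$, and

$$P=y^{10}+(u_1^5-y^4)^2+(u_2^5-u_1v_1^2v_2^2)^2+v_1^{10}+v_1^9+v_1v_2^9+v_1^{11}+v_2^{11},\qquad R=u_2y^9.$$

Here $L=2\cdot5^3\cdot9^2=20250$, whereas squares alone give $2\cdot5^5=6250$. The arc of Lemma 4 is

$$(y,u_1,u_2,v_1,v_2)=(\tau^{2025},\ \tau^{1620},\ \tau^{2024},\ \tau^{2250},\ \tau^{2000}).$$

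Both squares vanish on it, and

$$xR-P=x\tau^{20249}-3\tau^{20250}+O(\tau^{22000}).$$

Thus the coefficient of $\tau^{20249}$ proves that $x^0=0$ is optimal. By Proposition 2, no certificate of lower order exists. In particular, there is no certificate that uses only arcs of the form $t+\tau l$, since along them all coefficients of order above $11$ are zero.

## 4 Sensitivity of the optimal value

Partial derivatives of $f$ in $t$ of order above $d$ vanish, so one may ask whether the large orders in Theorem 2 are only an effect of using arcs. Here we show that they measure a property of the problem itself.

Put $e(x):=\max\{0,\ \max_{t\in T}f(x,t)\}$. Suppose that (1) has an optimal solution $x^0$. We call $\alpha>0$ a *Hölder exponent of the optimal value* if for every bounded set $W\subset\mathbb{R}^n$ there is a constant $C$ such that

$$c^Tx\ge c^Tx^0-C\,e(x)^\alpha\qquad\forall x\in W.\tag{17}$$

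**Theorem 3** *If problem (1) has an optimal solution, then $(B+1)^{-n}$ is a Hölder exponent of its optimal value.*

**Proof.** As in Sturm's argument for SDP [15], we follow the error through the reduction steps. It suffices to consider $x\in W$ with $0<e(x)\le1$. Put $\varepsilon_j:=e(x)^{(B+1)^{-j}}$. Take the subspaces $V_j$ of Lemma 2, and let $x^{(j)}$ be the orthogonal projection of $x$ onto $V_j$. Below, $C$ denotes constants independent of $x$.

We prove by induction that $\|x-x^{(j)}\|\le C\varepsilon_j$. This is trivial for $j=0$. If it holds for $j$, then $f(x^{(j)},t)\le C\varepsilon_j$ on $T$. Fix $p\in D(V_j)$ and take $\gamma,k,\kappa$ from (7). The points $x^{(j)}$ lie in a bounded subset of $V_j$. Hence there is $\tau_0>0$ such that

$$\kappa\tau^kp(x^{(j)})\le C\varepsilon_j+C\tau^{k+1},\qquad0<\tau\le\tau_0.$$

The choice $\tau=\tau_0\varepsilon_j^{1/(k+1)}$ gives

$$p(x^{(j)})\le C\varepsilon_j^{1/(k+1)}\le C\varepsilon_{j+1}.\tag{18}$$

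If $j<m$, apply (18) to the finitely many functions $p_{ji}$. The relation in Lemma 2(a) yields $|p_{j1}(x^{(j)})|\le C\varepsilon_{j+1}$. So the distance from $x^{(j)}$, and hence from $x$, to $V_{j+1}$ is at most $C\varepsilon_{j+1}$. This completes the induction.

If $m=n$, then $V_m=\{x^0\}$ and (17) follows. If $m<n$, then Lemma 2(b) and (18) give $c^T(x^{(m)}-x^0)\ge-C\varepsilon_{m+1}$. Together with $\|x-x^{(m)}\|\le C\varepsilon_m$ and $\varepsilon_m\le\varepsilon_{m+1}\le\varepsilon_n$, this gives (17). ■

**Theorem 4** *Let $d\ge10$ and $s>n\ge1$. There is a problem (1) on $[0,1]^s$ that has an optimal solution and in which every Hölder exponent $\alpha$ of the optimal value satisfies*

$$\frac1\alpha>\Big(\tfrac18(d-9)^{s-n}\Big)^n.$$

**Proof.** Take $P$, $R$, $L$ from the proof of the first statement of Theorem 2, in dimension $s-n$. Let us first show that

$$\xi R-P\le(3\xi)^L\quad\text{on the cube, for }0\le\xi\le1/3.\tag{19}$$

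By (12), the left-hand side is nonpositive if $P\ge(3\xi)^L$. Otherwise $P<(3\xi)^L\le1$, and the left-hand side is at most $3\xi P^{1-1/L}\le(3\xi)^L$.

Now minimize $-x_1$ subject to

$$-P(t)+\sum_{i=1}^{n-1}z_i\big(x_iR(t)-x_{i+1}\big)+z_nx_nR(t)\le0\qquad\forall(t,z)\in[0,1]^{s-n}\times[0,1]^n.$$

The degree in $(t,z)$ is at most $2h+1\le d$, and $x=0$ is feasible. Let $x$ be any feasible point. Taking for $z$ the $n$-th unit vector, we get $x_n\le0$ by Proposition 2. If $x_{i+1}\le0$, then the $i$-th unit vector gives $x_iR-P\le0$ on the cube, so $x_i\le0$. Therefore $x_1\le0$, and $x^0=0$ is optimal.

For small $\delta>0$, put $\xi_1:=\delta$ and $\xi_{i+1}:=\frac1n(3n\xi_i)^L$ for $i=1,\dots,n$. Inequality (19), applied to $n\xi_i$, gives $\xi_iR-\xi_{i+1}\le P/n$. Hence the point $x=(\xi_1,\dots,\xi_n)$ satisfies

$$e(x)\le\xi_{n+1}=C\delta^{L^n},$$

while its objective value is $-\delta$. Letting $\delta\to0$ in (17), we obtain $1/\alpha\ge L^n$. ■

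By Theorems 3 and 4 and inequality (3), for fixed $d\ge10$ and $n=o(s)$ the reciprocal of the best exponent valid for all solvable problems (1) lies between $(d-9-o(1))^{sn}$ and $(d-1+o(1))^{sn}$.

## 5 Comparison with other known bounds

For SDP, certificates of order one suffice [10], and each reduction step costs a factor $2$ in the Hölder exponent [15]. Theorems 2 and 4 show that for polynomial constraints of degree $d\ge 10$ both constants have to be replaced by quantities that grow like $(d-O(1))^s$. For $d=2$ and the SDP structure, the results of [10, 15] are of course sharper than Theorems 1 and 3.

The closest earlier construction known to us is the chain of binomials used in the study of Łojasiewicz exponents (see Kollár [8]). The polynomial

$$t_s^{2h}+\sum_{j=1}^{s-1}(t_{j+1}-t_j^h)^2$$

vanishes to order $2h^s$ along an arc. The case $\nu_1=\dots=\nu_J=0$ of our construction is an adaptation of this idea. Monomials of the form $v_{i-1}v_i^b$ are also well known, from the chain type in the classification of quasihomogeneous polynomials [12].

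The new element is the combination of the two chains, with the exact cancellation in Lemmas 3 and 4. It improves on the base $d/2$ for every $d\ge11$. Indeed, in this case $h\ge5$ and $\bar\nu\ge2$ in the proof of Theorem 2, and

$$\lim_{s\to\infty}L^{1/s}=(h^2b^{\bar\nu})^{1/(\bar\nu+2)}\ge\sqrt{hb}>h+1\ge d/2.$$

Gwoździewicz [6] proved that the Łojasiewicz exponent of a polynomial of degree $d$ at an isolated real zero in $\mathbb{R}^s$ is at most $(d-1)^s+1$. Our result concerns a different quantity and gives no new lower bound for that exponent. In fact, our polynomial $P$ is not very flat. If $\sigma=P(t)^{1/(2h)}\le1$, then by (9) and (16) every coordinate of $t$ is at most $3\sigma^{1-1/h}$. Consequently,

$$P(t)\ge\mathrm{const}\cdot\|t\|^{2h+4}\quad\text{on the cube}.$$

So a constraint can grow at a moderate rate away from its only immobile index and still need certificates of exponential order.

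Explicit Hölder exponents for polynomial semi-infinite systems were obtained in [13] from the gradient inequality of [5]. General effective Łojasiewicz inequalities are given in [1]. These results cover much wider classes of problems than (1), and they lead to larger bases. For the optimal value of (1) with $n=o(s)$, Theorem 3 gives the base $d-1$, and Theorem 4 shows that for $d\ge10$ it cannot be lowered by more than $8$.

## 6 Conclusions

The criterion of [10] extends, without any CQ, to linear SIP problems with polynomial data on polytopes, provided that immobility orders are taken along arcs. The main result of the paper is that the orders needed can be nearly as large as the count of critical points permits. For fixed $d\ge10$ and $n=o(s)$, their growth rate in $s$ lies between $d-9$ and $d-1$. For one variable and $d\ge\max\{s,10\}$, the worst order is determined up to a factor $O(s^2)$.

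Three questions remain open. The first is the exact growth rate for a given $d$. The second is whether the base $2d-1$, which Theorem 1 gives for unrestricted $n$, can be lowered to $d+O(1)$. The third is whether the base $d-O(1)$ can be reached on a sphere or at an interior immobile index: our construction uses the signs of the coordinates at a vertex of the cube.

## References

[1] Basu S., Mohammad-Nezhad A., *Improved effective Łojasiewicz inequality and applications*, Forum Math. Sigma, 12, (2024).

[2] Basu S., Roy M.-F., *Quantitative curve selection lemma*, Math. Z., 300, (2022), pp. 2349-2361.

[3] Bochnak J., Coste M., and Roy M.-F., *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[4] Borwein J.M., Wolkowicz H., *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83, (1981), pp. 495-530.

[5] D'Acunto D., Kurdyka K., *Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials*, Ann. Polon. Math., 87, (2005), pp. 51-61.

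[6] Gwoździewicz J., *The Łojasiewicz exponent of an analytic function at an isolated zero*, Comment. Math. Helv., 74, (1999), pp. 364-375.

[7] Jelonek Z., Kurdyka K., *Reaching generalized critical values of a polynomial*, Math. Z., 276, (2014), pp. 557-570.

[8] Kollár J., *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38, (1999), pp. 213-221.

[9] Kostyukova O.I., Tchemisova T.V., *Sufficient optimality conditions for convex Semi Infinite Programming*, Optimization Methods and Software, 25, (2010), pp. 279-297.

[10] Kostyukova O.I., Tchemisova T.V., *Optimality criteria without constraint qualifications for linear semidefinite problems*, J. Math. Sci., 182, (2012), pp. 126-143.

[11] Kostyukova O.I., Tchemisova T.V., *On strong duality in linear copositive programming*, arXiv:2004.09865, 2020.

[12] Kreuzer M., Skarke H., *On the classification of quasihomogeneous functions*, Comm. Math. Phys., 150, (1992), pp. 137-147.

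[13] Li G., Mordukhovich B.S., Nghia T.T.A., and Pham T.S., *Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates*, Math. Program., 168, (2018), pp. 313-346.

[14] Morgan A., Sommese A., *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput., 24, (1987), pp. 101-113.

[15] Sturm J.F., *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10, (2000), pp. 1228-1248.
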